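\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title{A Penalized Stochastic Gradient Method with Near-Optimal Oracle Complexity for Strongly Convex Optimization with Many Smooth Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the high-dimensional oracle complexity of minimizing a $\mu$-strongly convex objective subject to $m$ smooth convex inequality constraints. The objective is an average of $\ell$ smooth convex terms plus a known convex term, and an oracle call returns the value and gradient of one term or one constraint. We assume a known bound $\Lambda$ on the $1$-norm of an optimal multiplier. Let $\kappa_f\ge 1$ and $\kappa_c\ge1$ bound $L_f/\mu$ and $\Lambda L_c/\mu$, where $L_f$ and $L_c$ are the smoothness constants of the terms and the constraints. A nested softplus penalty method finds a point within distance $\epsilon$ of the solution, together with a dual certificate, in
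\[
\tilde O\big(\ell+\sqrt{\ell\kappa_f}+m\kappa_c^{1/3}+\sqrt{m\kappa_c}\big)
\]
expected calls. The dependence on $1/\epsilon$ is logarithmic, and no Hoffman constant or gradient bound appears. Every term is necessary for randomized methods, while deterministic methods need $\Omega(m\sqrt{\kappa_c})$ calls. Only oracle calls are counted: between calls, the method solves explicit convex problems built from stored linearizations. As a consequence, the maximum of $m$ convex $1$-smooth functions on $\R^n$ can be minimized over the unit ball to accuracy $\varepsilon$ in $\tilde O(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ calls. This matches the lower bound of Carmon, Jambulapati, Jin, and Sidford for every $m$.
\end{abstract}

\section{Introduction}

This paper studies the convex program
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad &F(x)=\frac1\ell\sum_{j=1}^{\ell}f_j(x)+\psi(x)\\
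\mathrm{s.t.}\quad &c_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}
\end{equation}
in which $F$ is $\mu$-strongly convex, the $f_j$ are convex and $L_f$-smooth, the $c_i$ are convex and $L_c$-smooth, and $\psi$ is a known convex function. When $\ell$ and $m$ are large, it is natural to look at these functions one at a time. We call the evaluation of one $f_j$ or one $c_i$, with its gradient, at one point an \emph{incremental step}. We ask how many incremental steps are needed to come within distance $\epsilon$ of the solution $x^*$.

Without constraints the answer is $\ell+\sqrt{\ell L_f/\mu}$ up to logarithmic factors, and randomization is needed to attain it \cite{katyusha,ws}. We answer the question with constraints. Let $\Lambda$ bound the $1$-norm of an optimal multiplier, and put $\kappa_f=\max\{1,L_f/\mu\}$ and $\kappa_c=\max\{1,\Lambda L_c/\mu\}$. Up to logarithmic factors, the complexity in high dimension is
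\begin{equation}\label{eq:C}
\cC:=\ell+\sqrt{\ell\kappa_f}+m\kappa_c^{1/3}+\sqrt{m\kappa_c}.
\end{equation}
Thus the costs of the objective and of the constraints add. When $m\le\kappa_c^{1/3}$, the constraints cost as much as $m$ terms of a smooth finite sum. For larger $m$, they cost $\kappa_c^{1/3}$ passes.

Our starting point is the work of Li, Grigas, and Atamt\"urk \cite{lga22} on linear constraints. They penalize each constraint with the softplus function, reduce its smoothness parameter geometrically, and apply an accelerated finite-sum method at each level. They state the bound
\[
\tilde O\Big(\ell+\sqrt{(\ell+m)L_f/\mu}+m\sqrt{(\ell+m)\xi/(\mu\epsilon)}\Big),
\]
where $\xi$ bounds the largest multiplier (see, however, Remark~\ref{rem:bias}). Their aims are a guarantee on the distance to $x^*$ that involves no Hoffman constant, a dual solution, and a provable advantage of stochastic over deterministic methods. Their sequel \cite{lga23} treats nonlinear constraints and controls the objective gap and constraint violation in $\tilde O(m^{5/4}/\sqrt{\mu\epsilon})$ steps. Other stochastic penalty methods appear in \cite{fercoq,mr,nt,rpr}, and recent variance-reduced methods for constrained finite sums appear in \cite{gb,luxiao}. This line of work favors inexpensive iterations, and its general guarantees are polynomial in the inverse accuracy.

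Linear convergence is available if all functions are linearized at every iteration and the resulting explicit problem is solved. This is the approach of Nesterov \cite[Section~2.3]{nesterov} and of Zhang and Lan \cite{zhanglan}. It takes $\tilde O((\ell+m)\sqrt{\kappa_f+\kappa_c})$ incremental steps. We work in the same oracle model, in which computation with information already collected is not charged. Linear constraints can be read once and stored in this model, so the substance of \eqref{eq:C} concerns nonlinear constraints.

The closest results are those of Carmon, Jambulapati, Jin, and Sidford on minimizing the maximum of $m$ convex functions. For $1$-Lipschitz, $1$-smooth functions on the unit ball, they prove the lower bound $\Omega(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ and the upper bound $\tilde O(m\varepsilon^{-2/3}+\sqrt m/\varepsilon)$ in \cite{cjjs21}. In \cite{cjjs24} they obtain $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$, along with a bound on the running time. This is optimal for $m\ge\varepsilon^{-5/3}$, but it improves on the deterministic $O(m\varepsilon^{-1/2})$ only for $m\ge \varepsilon^{-3/2}$. Its second term depends on the Lipschitz constant, so restarting does not give linear convergence. We remove that dependence and reach the lower bound for every $m$. The exponent $1/3$ comes from their idea of combining acceleration over small balls \cite{ball} with linearization on balls of radius about $\sqrt{\varepsilon}$. Our contribution is the way the problem in each ball is solved.

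\paragraph{Contributions}
First, we show that on a small ball the softplus-penalized problem reduces to logarithmically many \emph{smooth} finite-sum problems with a known composite term (Theorem~\ref{thm:ball}). The smoothness of these sums depends neither on the softplus parameter nor on the size of the constraint gradients. The reason is that a multiplier estimate needs to be correct only up to a constant factor, and the multiplier mass on which this fails is quadratic in the Hellinger distance.

Second, we combine this reduction with an accelerated stochastic proximal scheme. Under Assumption~\ref{ass}, the resulting method attains \eqref{eq:C} up to logarithmic factors and returns a dual solution that certifies its accuracy (Theorem~\ref{thm:main}). It also applies to the maximum of smooth convex functions, and to their largest weighted average over any closed convex set of probability vectors.

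Third, we prove that \eqref{eq:C} is a lower bound for all randomized methods in high dimension, and that deterministic methods need $\Omega(m\sqrt{\kappa_c})$ steps (Theorem~\ref{thm:lower}). These proofs adapt constructions from \cite{cjjs21,ws}.

\paragraph{Organization}
Section~\ref{sec:penalty} introduces the penalty and proves the reduction on a ball. Section~\ref{sec:alg} analyzes one stage of the nested method. Section~\ref{sec:dual} adds the dual certificate and states the overall complexity. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists questions that remain open.

\section{A Joint Softplus Reformulation and Its Properties}\label{sec:penalty}

We write $\|\cdot\|$ for the Euclidean norm, $B(o,r)$ for a closed ball, and $f=\frac1\ell\sum_j f_j$. For a differentiable convex function $\phi$, let
\[
\phi(v;x)=\phi(x)+\nabla\phi(x)^T(v-x),\qquad D_\phi(v,x)=\phi(v)-\phi(v;x).
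\]
If $\phi$ is $L$-smooth on $\R^n$, then \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\|\nabla\phi(v)-\nabla\phi(x)\|^2\le 2L\,D_\phi(v,x),\qquad D_\phi(v,x)\le\tfrac L2\|v-x\|^2 .
\end{equation}

\begin{assumption}\label{ass}
The data of \eqref{eq:problem} satisfy the following conditions.
\begin{enumerate}
\item $F$ is $\mu$-strongly convex with $\mu>0$, and $\psi$ is proper, closed, and convex.
\item On $\R^n$, each $f_j$ is convex and $L_f$-smooth, and each $c_i$ is convex and $L_c$-smooth.
\item There are a solution $x^*$ and a vector $\lambda^*\ge0$ with $\|\lambda^*\|_1\le\Lambda$ such that $F(x)+\sum_i\lambda_i^*c_i(x)\ge F(x^*)$ for all $x$.
\item The method is given $\psi,\mu,L_f,L_c,\Lambda$, a point $x^0$, and a number $R\ge\|x^0-x^*\|$.
\end{enumerate}
\end{assumption}

We analyze a slightly more general problem. Let $Q$ be a known nonempty closed convex subset of the probability simplex in $\R^{m+1}$. Let $g=(g_0,\dots,g_m)$, where $g_0=0$ and each $g_i$ is convex and $L_g$-smooth on $\R^n$. The problem is
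\begin{equation}\label{eq:composite}
\min_x\ \Phi_0(x):=F(x)+\max_{q\in Q}q^Tg(x).
\end{equation}
After enlarging the constants, we may assume $L_f,L_g\ge\mu$. We set
\[
\kappa_f=L_f/\mu,\qquad \kappa_c=L_g/\mu,\qquad \kappa=\kappa_f+\kappa_c .
\]
We denote by $D(v,x)$ the nonnegative vector with entries $D_{g_i}(v,x)$, so that $g(v)=g(v;x)+D(v,x)$.

\begin{lemma}\label{lem:exact}
Under Assumption~\ref{ass}, let $Q$ be the whole simplex and $g_i=\Lambda c_i$ for $i\ge1$. Then $x^*$ is the minimizer of $\Phi_0$, and $\Phi_0(x^*)=F(x^*)$.
\end{lemma}
\begin{proof}
We have $\Phi_0(x)=F(x)+\Lambda\max\{0,c_1(x),\dots,c_m(x)\}\ge F(x)+\sum_i\lambda_i^*c_i(x)\ge F(x^*)$, with equality at $x^*$. The minimizer is unique by strong convexity.
\end{proof}

Let $E(q)=-\sum_i q_i\log q_i$. For $\delta>0$, define
\[
H_\delta(u)=\max_{q\in Q}\{q^Tu+\delta E(q)\},\qquad \Phi_\delta(x)=F(x)+H_\delta(g(x)).
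\]
The maximizer $p(u)$ is unique and equals $\nabla H_\delta(u)$. Since $H_\delta$ is convex and nondecreasing, $\Phi_\delta$ is $\mu$-strongly convex. In the setting of Lemma~\ref{lem:exact}, the penalty is the joint softplus function $\delta\log(1+\sum_{i\ge1}\exp(\Lambda c_i(x)/\delta))$.

We compare probability vectors by the squared Hellinger distance $h(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. It satisfies $h\le2$ and $h(p,q)\le2h(p,w)+2h(w,q)$.

\begin{proposition}\label{prop:H}
Let $u,d\in\R^{m+1}$ with $0\le d_i\le \bar d$ for all $i$.
\begin{enumerate}
\item $\Phi_0\le\Phi_\delta\le\Phi_0+\delta\log(m+1)$.
\item $q^Tu+\delta E(q)\le H_\delta(u)-\delta h(q,p(u))$ for all $q\in Q$.
\item $q^Td\le(1+\gamma)w^Td+(1+1/\gamma)\,\bar d\,h(q,w)$ for all probability vectors $q,w$ and all $\gamma>0$.
\item If $\bar d\le\delta/2$, then $H_\delta(u+d)\le H_\delta(u)+2p(u)^Td$.
\end{enumerate}
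\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{remark}\label{rem:bias}
Part 1 bounds the distance between the minimizers of $\Phi_\delta$ and $\Phi_0$ by a multiple of $\sqrt\delta$, and we need nothing stronger. The stronger estimate $m\delta\log(\xi/(\mu\delta))$, stated for the separable softplus penalty in \cite[Theorem~2.4, claim~2]{lga22}, does not hold for all constraint matrices. Take $\xi=\mu=1$, $s=\sqrt\delta<1$, the two constraints $a_\pm^Tx\le0$ with $a_\pm=(\pm s,\sqrt{1-s^2})$, and $F(x)=\frac12\|x-\frac34a_+-\frac14a_-\|^2$. Then $x^*=0$ and $\lambda^*=(\frac34,\frac14)$. The penalized minimizer is $(t,0)$, where $t+s\tanh(t/(2s))=s/2$. Hence $t\ge\sqrt\delta/3$, which exceeds $2\delta\log(1/\delta)$ for small $\delta$.
\end{remark}

The curvature of $H_\delta\circ g$ involves $\|\nabla g_i\|^2/\delta$, which our assumptions do not bound. We therefore keep only the linearized constraints inside the penalty, and we move their nonlinear parts outside with weights given by a multiplier estimate. This is a damped and smoothed form of Robinson's linearly constrained Lagrangian subproblem \cite{robinson}. Its analysis uses a three-point inequality, as in relatively smooth optimization \cite{lfn}. The next theorem shows that on a small ball the iteration converges at a universal rate, from any initial multiplier estimate.

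\begin{theorem}\label{thm:ball}
Let $\delta>0$, $\beta\ge\mu$, $\nu\in(0,1]$, and
\begin{equation}\label{eq:r}
r=\sqrt{\frac{\delta}{2000L_g}},\qquad \eta=\frac{\nu^2\delta}{1000\kappa}.
\end{equation}
Let $G$ be proper, closed, and $\beta$-strongly convex, with domain contained in $B(o,r)$, and let $P=G+H_\delta\circ g$. Start from $x_0=o$ and any probability vector $w_0$. For $k\ge0$, let $x_{k+1}$ minimize
\begin{equation}\label{eq:model}
M_k(v)=G(v)+H_\delta(g(v;x_k))+4w_k^TD(v,x_k)
\end{equation}
to within $\eta$ in value, and let $w_{k+1}=p(g(x_{k+1};x_k))$. Then $P(x_k)-\min P\le\nu\delta$ for all $k\ge15\log(2/\nu)$.
\end{theorem}

\begin{proof}
Let $x_\star$ minimize $P$, and put $p_\star=p(g(x_\star))$. For two points of the ball, every entry of $D$ is at most $\bar d:=2L_gr^2=\delta/1000$. Fix $k$, and write $x,w,M,x^+,w^+$ for $x_k,w_k,M_k,x_{k+1},w_{k+1}$. Let $\bar x$ be the exact minimizer of $M$, let $q=p(g(\bar x;x))$, and define
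\[
\cL(v)=G(v)+q^Tg(v;x)+\delta E(q)+4w^TD(v,x).
\]
The convex differentiable parts added to $G$ in $\cL$ and in $M$ have the same value and gradient at $\bar x$. Therefore $\bar x$ also minimizes $\cL$, and
\begin{equation}\label{eq:three}
\cL(v)\ge M(\bar x)+4w^TD(v,\bar x)+\tfrac\beta2\|v-\bar x\|^2\quad\text{for all }v.
\end{equation}
Proposition~\ref{prop:H}(2) gives $\cL(x^+)\le M(x^+)-\delta h(q,w^+)$. With \eqref{eq:three} at $v=x^+$, this yields
\begin{equation}\label{eq:inexact}
\delta h(q,w^+)+\tfrac\beta2\|x^+-\bar x\|^2\le\eta .
\end{equation}
Since $g(x_\star;x)=g(x_\star)-D(x_\star,x)$, the same part of the proposition gives
\[
\cL(x_\star)\le P(x_\star)-\delta h(q,p_\star)+(4w-q)^TD(x_\star,x).
\]
With \eqref{eq:three} at $v=x_\star$, we obtain
\begin{equation}\label{eq:basic}
M(x^+)-P(x_\star)+4w^TD(x_\star,\bar x)+\delta h(q,p_\star)\le(4w-q)^TD(x_\star,x)+\eta .
\end{equation}

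We use four further inequalities:
\begin{align*}
P(x^+)&\le M(x^+)+4\bar d\,h(w^+,w),\\
-q^TD(x_\star,x)&\le-\tfrac12w^TD(x_\star,x)+\bar d\,h(w,q),\\
\tfrac{15}4(w^+)^TD(x_\star,x^+)&\le4w^TD(x_\star,x^+)+60\bar d\,h(w^+,w),\\
w^TD(x_\star,x^+)&\le w^TD(x_\star,\bar x)+2L_gr\sqrt{2\eta/\beta}.
\end{align*}
The first follows from Proposition~\ref{prop:H}(4) with $d=D(x^+,x)$, followed by part 3 with $\gamma=1$. The second and third are part 3 with $\gamma=1$ and $\gamma=1/15$. The fourth follows from \eqref{eq:inexact} and the identity
\[
D_{g_i}(x_\star,x^+)=D_{g_i}(x_\star,\bar x)-D_{g_i}(x^+,\bar x)+(\nabla g_i(\bar x)-\nabla g_i(x^+))^T(x_\star-x^+).
\]
Substituting these inequalities into \eqref{eq:basic} gives
\begin{multline*}
P(x^+)-P(x_\star)+\tfrac{15}4(w^+)^TD(x_\star,x^+)+\delta h(q,p_\star)\\
\le\tfrac72w^TD(x_\star,x)+\bar d\,\big[64h(w^+,w)+h(w,q)\big]+\eta+8L_gr\sqrt{2\eta/\beta}.
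\end{multline*}
By \eqref{eq:inexact}, $h(w^+,p_\star)\le2h(q,p_\star)+2\eta/\delta$. Hence the bracket is at most
\[
258h(q,p_\star)+130h(w,p_\star)+256\eta/\delta .
\]
Since $\bar d=\delta/1000$, moving the $h(q,p_\star)$ term to the left leaves at least $\frac\delta2h(q,p_\star)\ge\frac\delta4h(w^+,p_\star)-\frac\eta2$ there. Define
\[
V_k=\tfrac{15}4w_k^TD(x_\star,x_k)+\tfrac\delta4h(w_k,p_\star).
\]
We have shown that
\[
P(x_{k+1})-P(x_\star)+V_{k+1}\le\tfrac{14}{15}V_k+2\eta+8L_gr\sqrt{2\eta/\beta}.
\]
By \eqref{eq:r} and $L_g/\beta\le\kappa$, the last two terms sum to at most $\nu\delta/100$. Also $V_0\le\frac{15}4\bar d+\frac\delta2\le\delta$. Consequently $P(x_k)-P(x_\star)\le e^{-k/15}\delta+0.15\,\nu\delta$ for $k\ge1$, which proves the theorem.
\end{proof}

\section{The Nested Method and the Complexity of One Stage}\label{sec:alg}

The nested method halves an upper bound $\Delta$ on the expected optimality gap at each stage, using a value of $\delta$ proportional to $\Delta$. A stage is an accelerated proximal point method. Its proximal steps are computed by Theorem~\ref{thm:ball}, and the models \eqref{eq:model} are minimized by a finite-sum method. We describe these layers from the inside out.

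\begin{lemma}\label{lem:solver}
Let $\phi_1,\dots,\phi_k$ be convex on $\R^n$, with $\phi_i$ being $L_i$-smooth and $\bar L=\sum_iL_i>0$. Let $\omega$ be a known proper, closed, $\beta$-strongly convex function with domain in $B(o,r)$. Put $S=\sum_i(1+\sqrt{L_i/\beta})$. For every $\eta>0$, there is a randomized procedure whose output always minimizes $\sum_i\phi_i+\omega$ to within $\eta$. Its expected number of evaluations of single gradients $\nabla\phi_i$ is
\[
O\Big(S\log\big(2+(1+\bar L/\beta)^3\beta r^2/\eta\big)\Big).
\]
\end{lemma}

The procedure is the accelerated SAGA method of Zhou et al.\ \cite{ssnm}, with the square-root sampling of \cite{aqry} and a gradient-mapping stopping test as in \cite{lga22}. We claim no novelty for it, and prove the version we need in Appendix~\ref{app}.

Next we remove the restriction to one ball. The number of balls may be quadratic in the length of the step, because the accelerated scheme will bound the sum of the squared step lengths.

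\begin{lemma}\label{lem:prox}
Let $\beta\ge\mu$ and $0<\nu\le1/(64000\kappa)$, and let $r$ be as in \eqref{eq:r}. Let $G$ be proper, closed, and $\beta$-strongly convex, and let $\hat x$ minimize $P=G+H_\delta\circ g$. Given $y\in\R^n$, let $o_0$ be its projection onto the closure of $\operatorname{dom}G$. Compute $o_{j+1}$ by $\lceil15\log(2/\nu)\rceil$ iterations of Theorem~\ref{thm:ball}, with $G$ restricted to $B(o_j,r)$. Stop when $\|o_{j+1}-o_j\|\le r/2$.

This procedure uses at most $2+2\|\hat x-y\|^2/r^2$ balls. Its last point $x^+$ satisfies
\[
P(x^+)\le P(\hat x)+\nu\delta,\qquad \|x^+-\hat x\|^2\le2\nu\delta/\beta\le r^2/16 .
\]
\end{lemma}

\begin{proof}
Put $s^2=2\nu\delta/\beta$. Then $s^2\le4000\nu\kappa r^2\le r^2/16$. By strong convexity, $o_{j+1}$ is within $s$ of the exact minimizer of $P$ on $B(o_j,r)$. At termination that minimizer is interior to the ball, so it equals $\hat x$. This proves the assertions about $x^+$.

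Let $\rho_j=\|o_j-\hat x\|$, so that $\rho_0\le\|y-\hat x\|$. If $\rho_{j+1}\le s$, then the next ball contains $\hat x$ and the procedure stops there at the latest. Suppose that $\rho_{j+1}>s$. For $t\in(s^2/\rho_{j+1}^2,1]$, the point $v=(1-t)o_{j+1}+t\hat x$ satisfies
\[
P(v)\le P(o_{j+1})-\tfrac{t\beta}2\rho_{j+1}^2<P(o_{j+1})-\nu\delta .
\]
It therefore lies outside $B(o_j,r)$, and
\[
r^2<\|v-o_j\|^2\le(1-t)r^2+t\rho_j^2-t(1-t)\rho_{j+1}^2 .
\]
Cancel $(1-t)r^2$, divide by $t$, and let $t$ decrease to $s^2/\rho_{j+1}^2$. The result is $\rho_{j+1}^2\le\rho_j^2-r^2+s^2\le\rho_j^2-r^2/2$, which bounds the number of balls.
\end{proof}

The outer loop uses the parameters
\begin{equation}\label{eq:params}
T=\big\lceil2(\kappa_c\log(m+2))^{1/3}\big\rceil,\quad \alpha=\frac1T,\quad \beta=\mu T^2,\quad K=44T,\quad \nu=\frac1{35K^2\kappa^2}.
\end{equation}
Since $K\ge88$, this $\nu$ is admissible in Lemma~\ref{lem:prox}. A pass over the objective at each of the $K$ iterations would be too expensive, so we use batches $(j_1,\dots,j_b)$ of objective indices.
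\begin{itemize}
\item If $\ell\ge L_f/\beta$, a batch consists of $b=\lceil32\sqrt{\ell L_f/\beta}\,\rceil$ independent uniform indices, and we set $\theta=16L_f/(b\beta)$.
\item Otherwise a batch lists each index once, $b=\ell$, and $\theta=0$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:batch}
\alpha,\theta\le\tfrac12,\qquad b\le33\ell,\qquad b+\theta\ell\le1+33\sqrt{\ell L_f/\beta}.
\end{equation}
Algorithm~\ref{alg} combines the momentum of Katyusha \cite{katyusha}, in its loopless form \cite{khr}, with minibatch proximal steps \cite{wws}. As in \cite{ms}, its analysis retains a term that measures the length of each step.

\begin{algorithm}[ht]
\caption{One stage of the nested penalty method}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\operatorname{dom}\psi$ and $\Delta>0$.
\STATE {\bf Initialize:} $\delta=\Delta/(4\log(m+2))$ and $z_0=\tilde x_0=x_0$. Evaluate all $f_j$ at $\tilde x_0$.
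\FOR{$t=0,\dots,K-1$}
\STATE 1. Set $y_t=\alpha z_t+\theta\tilde x_t+(1-\alpha-\theta)x_t$.
\STATE 2. Draw a batch, and let $\hat f_t(v)=f(v;\tilde x_t)+\frac1b\sum_{k=1}^bD_{f_{j_k}}(v,\tilde x_t)$.
\STATE 3. Compute $x_{t+1}$ by Lemma~\ref{lem:prox}, with $y=y_t$ and $G=\hat f_t+\psi+\frac\beta2\|\cdot-y_t\|^2$. Minimize each model \eqref{eq:model} by Lemma~\ref{lem:solver}.
\STATE 4. Set $z_{t+1}=z_t+(x_{t+1}-y_t)/\alpha$.
\STATE 5. With probability $\theta$, set $\tilde x_{t+1}=x_t$ and evaluate all $f_j$ there. Otherwise set $\tilde x_{t+1}=\tilde x_t$.
\ENDFOR
\STATE {\bf Output:} $\bar x=\frac1K\sum_{t=0}^{K-1}x_t$.
\end{algorithmic}
\end{algorithm}

Let $x_\delta$ minimize $\Phi_\delta$, and define
\[
\Gamma(v)=\Phi_\delta(v)-\Phi_\delta(x_\delta)\ge\tfrac\mu2\|v-x_\delta\|^2,\qquad
\Psi_t=\Gamma(x_t)+\Gamma(\tilde x_t)+\tfrac\mu2\|z_t-x_\delta\|^2 .
\]

\begin{lemma}\label{lem:step}
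Conditionally on the history before iteration $t$,
\[
\E\big[\Psi_{t+1}+\tfrac\beta2\|x_{t+1}-y_t\|^2\big]+\alpha\Gamma(x_t)\le(1+1/K)\Psi_t+\delta/K .
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and write $x^+=x_{t+1}$ and $z^+=z_{t+1}$. Let $\hat x$ be the exact minimizer of $P=G+H_\delta\circ g$ in step 3. Put $u=\alpha x_\delta+\theta\tilde x+(1-\alpha-\theta)x$, which does not depend on the batch.

\emph{Sampling error.} We first show that
\begin{equation}\label{eq:gen}
\E[f(\hat x)-\hat f(\hat x)]\le\theta\big(\E D_{\hat f}(u,\hat x)+D_f(\tilde x,u)\big).
\end{equation}
For the full batch both sides vanish. Otherwise, put $d_j=D_{f_j}(\cdot,\tilde x)$. Replace $j_1$ by an independent uniform index $j'$, and let $\hat x'$ be the resulting minimizer. The variables $A=\|\nabla d_{j_1}(\hat x)\|$ and $A'=\|\nabla d_{j'}(\hat x')\|$ have the same law. The $\beta$-strongly convex function $P-d_{j_1}/b$ has subgradients of norms $A/b$ and $A'/b$ at $\hat x$ and $\hat x'$. Hence $\|\hat x-\hat x'\|\le(A+A')/(b\beta)$. By symmetry, smoothness, and $L_f\le b\beta$,
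\begin{align*}
\E[f(\hat x)-\hat f(\hat x)]&=\E[d_{j'}(\hat x)-d_{j'}(\hat x')]\\
&\le\E\Big[\frac{A'(A+A')}{b\beta}+\frac{L_f(A+A')^2}{2(b\beta)^2}\Big]\le\frac{4\,\E A^2}{b\beta}.
\end{align*}
Inserting $\nabla f_{j_1}(u)$ and using \eqref{eq:smooth} gives $A^2\le4L_f(D_{f_{j_1}}(u,\hat x)+D_{f_{j_1}}(\tilde x,u))$. Taking expectations proves \eqref{eq:gen}.

\emph{Exact step.} Define $W(v)=\Gamma(v)+\frac\beta2\|v-y\|^2+\frac\beta2\|v-u\|^2$. Optimality of $\hat x$ gives
\[
P(u)\ge P(\hat x)+D_{\hat f}(u,\hat x)+\tfrac\beta2\|\hat x-u\|^2 .
\]
Together with $\E\hat f(u)=f(u)$ and \eqref{eq:gen}, this implies
\begin{align}
\E W(\hat x)&\le\Gamma(u)+\theta D_f(\tilde x,u)+\tfrac\beta2\|u-y\|^2\notag\\
&\le(1-\alpha-\theta)\Gamma(x)+\theta\Gamma(\tilde x)+\tfrac\mu2\|z-x_\delta\|^2.\label{eq:exactstep}
\end{align}
For the second line, note that $f(u)$ is the weighted average of the linearization $f(\cdot\,;u)$ over $x_\delta,\tilde x,x$. We also used convexity of $\Phi_\delta-f$, the identity $u-y=\alpha(x_\delta-z)$, and $\beta\alpha^2=\mu$.

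\emph{Inexact step.} Up to a constant, $W=P+\varphi$, where $\varphi=f-\hat f+\frac\beta2\|\cdot-u\|^2$. Let $Z=W(\hat x)+\Gamma(\tilde x)$. Then $\|\hat x-\tilde x\|\le2\sqrt{Z/\mu}$ and $\|\hat x-u\|\le\sqrt{2Z/\beta}$. Since $\nabla f$ and $\nabla\hat f$ agree at $\tilde x$,
\[
\|\nabla\varphi(\hat x)\|\le4L_f\sqrt{Z/\mu}+\sqrt{2\beta Z}.
\]
By Lemma~\ref{lem:prox} and $\beta\ge\mu$,
\begin{align*}
W(x^+)-W(\hat x)&\le\nu\delta+\|\nabla\varphi(\hat x)\|\,\|x^+-\hat x\|+\tfrac{L_f+\beta}2\|x^+-\hat x\|^2\\
&\le3\kappa\nu\delta+8\kappa\sqrt{Z\nu\delta}\le\frac Z{2K}+35K\kappa^2\nu\delta=\frac Z{2K}+\frac\delta K .
\end{align*}
By \eqref{eq:exactstep}, $\E Z\le2\Psi_t$. Finally, $x^+-u=\alpha(z^+-x_\delta)$ and $\E\Gamma(\tilde x_{t+1})=\theta\Gamma(x)+(1-\theta)\Gamma(\tilde x)$. Adding the last identity to the bound on $\E W(x^+)$ proves the lemma.
\end{proof}

Write $\Phi_0^*=\min\Phi_0$, and denote our logarithmic factor by
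\[
\Upsilon=\log^{1/3}(m+2)\,\log^2\big(\kappa\log(m+2)\big).
\]

\begin{proposition}\label{prop:stage}
Suppose the possibly random input of Algorithm~\ref{alg} satisfies $\E\Phi_0(x_0)-\Phi_0^*\le\Delta$. Then $\E\Phi_0(\bar x)-\Phi_0^*\le\Delta/2$, and the expected number of incremental steps is $O(\cC\Upsilon)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:H}(1), $\Phi_0\le\Phi_\delta\le\Phi_0+\Delta/4$. Since $\Psi_0\le3\Gamma(x_0)$ and $\delta\le\Delta/4$, we have $\E\Psi_0+\delta\le4\Delta$. Divide the inequality of Lemma~\ref{lem:step} by $(1+1/K)^{t+1}$, take expectations, and sum. This gives
\begin{equation}\label{eq:sum}
\sum_{t=0}^{K-1}\E\big[\alpha\Gamma(x_t)+\tfrac\beta2\|x_{t+1}-y_t\|^2\big]\le4e\Delta\le11\Delta .
\end{equation}
By convexity, $\E\Gamma(\bar x)\le11\Delta/(\alpha K)=\Delta/4$, which proves the first claim.

By Lemma~\ref{lem:prox}, iteration $t$ uses at most $3+4\|x_{t+1}-y_t\|^2/r^2$ balls. Moreover,
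\[
\frac{\Delta}{\beta r^2}=\frac{8000\,\kappa_c\log(m+2)}{T^2}\le1000\,T .
\]
By \eqref{eq:sum}, the expected number of balls in the stage is therefore $O(T)$. Each ball requires $O(\log(\kappa T))$ models.

Forming a model \eqref{eq:model} takes $m$ incremental steps. Its unknown part then consists of $b$ objective terms, each $(L_f/b)$-smooth, and $m$ constraint terms with smoothness constants $4w_iL_g$. The remaining part, including $H_\delta(g(\cdot\,;x_k))$, is known and $\beta$-strongly convex. By the Cauchy--Schwarz inequality and \eqref{eq:batch}, Lemma~\ref{lem:solver} applies with
\[
S\le b+\sqrt{bL_f/\beta}+m+2\sqrt{mL_g/\beta}=O\Big(m+\frac{\sqrt{\ell\kappa_f}+\sqrt{m\kappa_c}}T\Big).
\]
Its logarithm is $O(\log(\kappa T))$, because $\bar L/\beta\le4\kappa$ and $\beta r^2/\eta\le T^2\kappa/\nu^2$. This cost bound holds conditionally on the history at the start of each model, so we may multiply it by the expected number of models. The full passes over the objective add $\ell+K\theta\ell$ steps in expectation. The total is
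\[
O\Big(\ell+\big(mT+\sqrt{\ell\kappa_f}+\sqrt{m\kappa_c}\big)\log^2(\kappa T)\Big)=O(\cC\Upsilon).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:cost}
Each iteration of the finite-sum method minimizes over a ball the sum of $\psi$, a quadratic, and $H_\delta$ composed with a stored affine map. This is a linearly constrained penalty problem of the kind studied in \cite{lga22}. It needs no incremental steps, and we assume that it is solved exactly. Its arithmetic cost can far exceed that of one stochastic gradient update, and we make no claim of optimal running time.
\end{remark}

\section{Dual Certificates and the Overall Complexity}\label{sec:dual}

For $q\in Q$, let $\cG(q)=\min_v\{F(v)+q^Tg(v)\}$ be the dual function of \eqref{eq:composite}. Then $\cG(q)\le\Phi_0^*$. One standard prox-linear step \cite{nesterov}, at a cost of $\ell+m$ incremental steps, provides both a starting point and a stopping test. In this section $L=L_f+L_g=\mu\kappa$, and $x^*$ denotes the minimizer of $\Phi_0$.

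\begin{lemma}\label{lem:cert}
For $x\in\R^n$, let $(x^+,q)$ be a saddle point over $\R^n\times Q$ of
\[
f(v;x)+\psi(v)+q^Tg(v;x)+\tfrac L2\|v-x\|^2 .
\]
Then
\begin{align}
\Phi_0(x^+)-\Phi_0^*+\tfrac L2\|x^+-x^*\|^2&\le\tfrac L2\|x-x^*\|^2,\label{eq:init}\\
\Phi_0(x^+)-\cG(q)&\le3\kappa L\|x^+-x\|^2.\label{eq:cert}
\end{align}
\end{lemma}

\begin{proof}
A saddle point exists because $Q$ is compact and the function is strongly convex in $v$. Its maximum over $Q$ is $L$-strongly convex in $v$ and lies between $\Phi_0(v)$ and $\Phi_0(v)+\frac L2\|v-x\|^2$. Comparing its values at $x^+$ and $x^*$ gives \eqref{eq:init}.

The saddle value is at least $\Phi_0(x^+)$ and at most $F(x^+)+q^Tg(x^+)+\frac L2\|x^+-x\|^2$. By the optimality of $x^+$, the $\mu$-strongly convex function $F+q^Tg$ has a subgradient of norm at most $2L\|x^+-x\|$ at $x^+$. Its value there thus exceeds $\cG(q)$ by at most $2\kappa L\|x^+-x\|^2$. This proves \eqref{eq:cert}.
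\end{proof}

For a target gap $\varepsilon\in(0,LR^2]$, the \emph{nested penalty method} proceeds as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cert} at $x^0$ to obtain a starting point, and set $\Delta=LR^2/2$.
\item While $\Delta>\varepsilon/(48\kappa^2)$, run Algorithm~\ref{alg} from the current point and halve $\Delta$.
\item Apply Lemma~\ref{lem:cert} at the current point $x$. If $3\kappa L\|x^+-x\|^2\le\varepsilon$, return $(x^+,q)$. Otherwise start again with fresh randomness.
\end{enumerate}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For problem \eqref{eq:composite}, let $\|x^0-x^*\|\le R$ and $0<\varepsilon\le LR^2$. The nested penalty method returns $x$ and $q\in Q$ with $\Phi_0(x)-\cG(q)\le\varepsilon$. Its expected number of incremental steps is $O(\cC\Upsilon\log(\kappa LR^2/\varepsilon))$.
\item For problem \eqref{eq:problem} under Assumption~\ref{ass}, let $0<\epsilon\le R$. The method yields $x$ and $\lambda\ge0$ such that $\|x-x^*\|\le\epsilon$ and
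\[
F(x)+\Lambda\max\{0,c_1(x),\dots,c_m(x)\}-\min_v\Big\{F(v)+\sum_i\lambda_ic_i(v)\Big\}\le\frac{\mu\epsilon^2}2 .
\]
Its expected number of incremental steps is
\[
O\Big(\big(\ell+\sqrt{\ell\kappa_f}+m\kappa_c^{1/3}+\sqrt{m\kappa_c}\big)\,\Upsilon\log\frac{\kappa R}{\epsilon}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:cert}, any returned pair has gap at most $\varepsilon$. By \eqref{eq:init} and induction, Proposition~\ref{prop:stage} applies at every stage. One trial has $O(\log(\kappa LR^2/\varepsilon))$ stages. In step 3, \eqref{eq:init} gives $\|x^+-x\|\le2\|x-x^*\|$, and strong convexity then gives
\[
\E\big[3\kappa L\|x^+-x\|^2\big]\le24\kappa^2\Delta\le\varepsilon/2 .
\]
Each trial therefore succeeds with probability at least $1/2$. The trials are independent, so the expected total cost is at most twice that of one trial. This proves part 1.

For part 2, use Lemma~\ref{lem:exact} with $L_g=\max\{\mu,\Lambda L_c\}$, take $\varepsilon=\mu\epsilon^2/2$, and set $\lambda_i=\Lambda q_i$. The distance bound follows from the strong convexity of $\Phi_0$.
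\end{proof}

If $\Lambda>0$ is at least $2\|\lambda^*\|_1$, then Assumption~\ref{ass}(3) and the gap bound also give $\max_ic_i(x)\le\mu\epsilon^2/\Lambda$. Regularization extends the theorem to the setting of \cite{cjjs21,cjjs24}.

\begin{corollary}\label{cor:max}
Let $g_1,\dots,g_m$ be convex and $L_g$-smooth on $\R^n$, and let $X$ be a known closed convex set. Suppose that $\max_ig_i$ has a minimizer over $X$ within distance $R$ of $x^0$. For $0<\varepsilon\le L_gR^2$, an $\varepsilon$-optimal point of $X$ can be found in
\[
\tilde O\Big(m\big(L_gR^2/\varepsilon\big)^{1/3}+\sqrt{mL_gR^2/\varepsilon}\Big)
\]
expected incremental steps. The same holds for the maximum of $\sum_iq_ig_i$ over any known nonempty closed convex set of probability vectors.
\end{corollary}

\begin{proof}
Take $\ell=1$, $f=0$, $\mu=\varepsilon/R^2$, and $q_0=0$ throughout $Q$. Let $\psi$ be $\frac\mu2\|\cdot-x^0\|^2$ plus the indicator function of $X$. The regularized minimizer is within $R$ of $x^0$, and regularization raises the optimal value by at most $\varepsilon/2$. Apply Theorem~\ref{thm:main}(1) with accuracy $\varepsilon/2$.
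\end{proof}

\section{Lower Bounds on the Number of Incremental Steps}\label{sec:lower}

In this section a method may choose its query points and indices in any way. It need not stay in a bounded set or in the span of earlier gradients. We hide the links of a chain in random functions, following \cite{cjjs21}. Against deterministic methods we hide them in functions that have not been queried, following \cite{ws}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all integers $\ell,m\ge1$ and all $\kappa_f,\kappa_c\ge1$. Consider the instances, in all dimensions, that satisfy Assumption~\ref{ass} with $L_f\le\mu\kappa_f$ and $\Lambda L_c\le\mu\kappa_c$.
\begin{enumerate}
\item For every randomized method that takes at most $c_0\cC$ incremental steps, there is an instance on which its output $x$ satisfies $\|x-x^*\|\ge R/32$ with probability at least $1/2$.
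\item For every deterministic method that takes at most $c_0m\sqrt{\kappa_c}$ incremental steps, there is an instance on which $\|x-x^*\|\ge R/32$.
\end{enumerate}
\end{theorem}

Truncating a method at three times its expected cost shows that part 1 also bounds the expected cost of always-correct methods, such as the one in Theorem~\ref{thm:main}.

We take $\mu=1$ and $x^0=0$. Let $N\ge2$ be even, let $v_0,\dots,v_N\in\R^n$ be orthonormal, and write $u_t=v_t^Tx$. Only $v_0$ is known to the method. Put $\gamma=1/(8N)$ and $R=2\sqrt{N+1}$. For $J\subseteq[N]=\{1,\dots,N\}$, define
\[
\psi(x)=\tfrac12\|x\|^2-(N+1)u_0,\qquad \chi_J(x)=\sum_{t\in J}\tfrac12(u_{t-1}-u_t-\gamma)_+^2 .
\]
We call the $t$-th summand \emph{link $t$}. The function $\chi_J$ is convex and $4$-smooth, with $0\le\chi_J(x)\le2\|x\|^2$ and $\|\nabla\chi_J(x)\|\le4\|x\|$.

To make distant queries uninformative, let $\sigma(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. With $\zeta(x)=3\|x\|^2-4R^2$, define
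\[
\hat\chi_J=\zeta+R^2\sigma\big((\chi_J-\zeta)/R^2\big).
\]
Then $\hat\chi_J\ge\chi_J$ everywhere, $\hat\chi_J=\chi_J$ for $\|x\|\le R$, and $\hat\chi_J=\zeta$ for $\|x\|^2\ge5R^2$. Being a convex nondecreasing function of $(\chi_J,\zeta)$, the function $\hat\chi_J$ is convex. Its gradient is locally Lipschitz, and its Hessian has norm at most $6+\frac{100\cdot5R^2}{2R^2}=256$ almost everywhere. It is therefore $256$-smooth.

\begin{lemma}\label{lem:hard}
Consider the following two instances of \eqref{eq:problem}.
\begin{enumerate}
\item[(a)] All $f_j=0$, and $c_i=\hat\chi_{J_i}-\varsigma$ with $\varsigma=1/(128Nk)$. The sets $J_i$ and the number $k>0$ are such that every feasible point satisfies $\chi_{[N]}\le k\varsigma$.
\item[(b)] All $c_i=-1$, and $f_j=\ell W\hat\chi_{J_j}$ with $W=64N(N+1)$. The sets $J_j$ are disjoint and cover $[N]$.
\end{enumerate}
In both cases $\|x^*\|\le R$, and $v_t^Tx^*\ge1/4$ for all $t$. Assumption~\ref{ass} holds with $L_f=0$ and $\Lambda L_c\le2^{17}N^2k$ in case (a), and with $L_f\le2^{15}N^2\ell$ and $L_c=0$ in case (b).
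\end{lemma}

\begin{proof}
Write $u_t^*=v_t^Tx^*$. The point $\sum_tv_t$ is feasible and has objective value $-(N+1)/2$. Since $F\ge\psi\ge-(N+1)u_0$, we get $u_0^*\ge1/2$. By the Cauchy--Schwarz inequality,
\[
u_0^*-u_t^*\le\tfrac18+\sqrt{2N\chi_{[N]}(x^*)} .
\]
In case (a), the square root is at most $1/8$. In case (b), we have $W\chi_{[N]}(x^*)\le(N+1)u_0^*\le2(N+1)(u_0^*)^2$, so the square root is at most $u_0^*/4$. In either case $u_t^*\ge u_0^*/2\ge1/4$. It follows that
\[
F(x^*)\ge(N+1)\big((u_0^*)^2/8-u_0^*\big)\ge-2(N+1).
\]
The origin is feasible and $F(0)=0$, so strong convexity gives $\|x^*\|^2\le4(N+1)=R^2$.

In case (a), the origin satisfies every constraint with slack $\varsigma$. Hence a multiplier exists, and $\varsigma\|\lambda^*\|_1\le F(0)-F(x^*)$ gives $\|\lambda^*\|_1\le512N^2k$. In case (b), $\lambda^*=0$. The stated constants follow from the $256$-smoothness of $\hat\chi_J$.
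\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $x$ \emph{uninformed beyond $s$} if either $\|x\|^2\ge5R^2$, or $|v_t^Tx|\le\gamma/2$ for all $t>s$. At such a point, links $s+2,\dots,N$ do not affect any oracle answer. By Lemma~\ref{lem:hard}, a point that is uninformed beyond $N/2$ satisfies
\begin{equation}\label{eq:far}
\|x-x^*\|\ge\min\big\{R,\tfrac18\sqrt{N/2}\big\}\ge R/32 .
\end{equation}

\emph{Randomized methods.} Let $M=m$ for instance (a) and $M=\ell$ for instance (b). Assign link $t$ to function $i_t$, where $i_1,\dots,i_N$ are independent and uniform on $[M]$. At most $\min\{m,N\}$ of the sets in (a) are nonempty, so we may take $k=\min\{m,N\}$. Independently, choose $v_1,\dots,v_N$ as a uniformly random orthonormal system orthogonal to $v_0$.

Suppose the method takes at most $MN/32$ steps. Run it against a simulated oracle with a level $s$, initially $0$. When function $i$ of the relevant family is queried, this oracle first increases $s$ by one if $s<N$ and $i=i_{s+1}$. It then answers using $J_i\cap[s]$ in place of $J_i$. The answer is the true one if the query point was uninformed beyond the level that held before the query.

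In the simulation, condition on the method's random seed, all the $i_t$, and the history up to a given query or the output. The vectors $v_t$ with $t$ above the current level are then uniform on a sphere in a subspace of dimension at least $n-N$. By Chebyshev's inequality, the point in question fails to be uninformed beyond the current level with probability at most $20NR^2/(\gamma^2(n-N))$. For large $n$, with probability at least $11/12$ there is no such failure at any query or at the output. In that event the simulated and true runs coincide.

While the level is $t-1$, the method learns about $i_t$ only that its guesses so far were wrong. It therefore leaves this level within $M/8$ queries with conditional probability at most $1/8$. Call a level \emph{fast} if this happens. The expected number of fast levels among the first $N/2$ is at most $N/16$. Reaching level $N/2$ within $MN/32$ queries requires at least $N/4$ of them to be fast, which has probability at most $1/4$. Thus \eqref{eq:far} holds with probability at least $2/3$. By averaging, this is also true for some fixed instance.

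For (a), take the largest even $N$ with $2^{17}N^2\min\{m,N\}\le\kappa_c$. If $N\ge2$, then $N=\Omega(\kappa_c^{1/3}+\sqrt{\kappa_c/m})$. For (b), take the largest even $N$ with $2^{15}N^2\ell\le\kappa_f$. If $N\ge2$, then $N=\Omega(1+\sqrt{\kappa_f/\ell})$. These choices give the two halves of \eqref{eq:C}.

If no $N\ge2$ is admissible, then the corresponding half of \eqref{eq:C} is $O(M)$. In that case take $\psi=\frac12\|x\|^2$ on $\R^M$, $R=\sqrt M$, and a uniformly random $a\in\{-1,1\}^M$. Use $c_i(x)=1-a_ix_i$ in place of (a), or $f_j(x)=-\ell a_jx_j$ in place of (b). Then $x^*=a$. After at most $M/2$ queries, reversing all unqueried signs preserves the answers and moves $x^*$ by at least $\sqrt2R$. The output is therefore at distance at least $R/\sqrt2$ from $x^*$ with probability at least $1/2$. Since $\cC$ is at most twice its larger half, part 1 follows.

\emph{Deterministic methods.} Use instance (a) in a sufficiently large dimension, and divide the constraint queries into rounds of $\lfloor m/2\rfloor+1$. At the last query of round $t$, assign link $t$ to every constraint that was not among the first $\lfloor m/2\rfloor$ queried in that round. At the same time, choose $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to all query points so far, including the current one. Every answer is then determined by the choices already made.

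If the method stops within $N/2$ rounds, choose the remaining vectors orthogonal to all queries and to the output, and assign the remaining links consistently with the same rule. Then \eqref{eq:far} holds. Each link belongs to at least $m/2$ constraints, so adding the constraints shows that we may take $k=2$. The largest even $N$ with $2^{18}N^2\le\kappa_c$ gives the bound $\Omega(m\sqrt{\kappa_c})$. If no $N\ge2$ is admissible, the linear instance above applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

Given a bound on the $1$-norm of a multiplier, the high-dimensional incremental oracle complexity of problem \eqref{eq:problem} is \eqref{eq:C}, up to logarithmic factors. Up to the same factors, randomization reduces the cost of the constraints by $\min\{\sqrt m,\kappa_c^{1/6}\}$. Two questions remain open. The first is whether this oracle bound can be attained with inexpensive iterations (see Remark~\ref{rem:cost}). The second concerns a bound $\|\lambda^*\|_\infty\le\xi$, as assumed in \cite{lga22}. Our theorem then applies with $\Lambda=m\xi$, but we do not know whether the cube-root term is still necessary for that smaller class.

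\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:H}}
Part 1 follows from $0\le E\le\log(m+1)$.

For part 2, put $p=p(u)$ and $q_t=p+t(q-p)$. The concave function $\varphi(t)=q_t^Tu+\delta E(q_t)$ on $[0,1]$ is maximal at $0$. Hence $\varphi'(0)\le0$, and in particular $q_i=0$ whenever $p_i=0$. Direct computation gives
\[
\varphi(1)-\varphi(0)=\varphi'(0)-\delta\sum_iq_i\log(q_i/p_i).
\]
By $\log s\le s-1$, the sum is at least $2-2\sum_i\sqrt{p_iq_i}=h(q,p)$.

Part 3 follows from $q_i\le(1+\gamma)w_i+(1+1/\gamma)(\sqrt{q_i}-\sqrt{w_i})^2$.

For part 4, parts 2 and 3 show that every $q\in Q$ satisfies
\[
q^T(u+d)+\delta E(q)\le H_\delta(u)+2p^Td-(\delta-2\bar d)\,h(q,p).
\]
Maximizing over $q$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:solver}}
Put $s_i=1+\sqrt{L_i/\beta}$, $p_i=s_i/S$, and $\tau_i=1/(2s_i)$. The procedure stores a point $x$, points $y_1,\dots,y_k$, and the gradients $\nabla\phi_i(y_i)$. All points start at $o$. One iteration draws independent indices $i$ and $i'$ from the distribution $p$. With $u_j=(1-\tau_j)y_j+\tau_jx$, it computes
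\[
\hat a=\sum_j\nabla\phi_j(y_j)+\frac{\nabla\phi_i(u_i)-\nabla\phi_i(y_i)}{p_i},\qquad
x^+=\arg\min_v\big\{\hat a^Tv+\omega(v)+\beta S\|v-x\|^2\big\}.
\]
With $v_j=(1-\tau_j)y_j+\tau_jx^+$, it then replaces $y_{i'}$ by $v_{i'}$ and $x$ by $x^+$. This takes two gradient evaluations.

Let $x_\star$ be the minimizer. Moving affine functions from the $\phi_j$ into $\omega$ does not change the iterates. We may thus assume that $\phi_j(x_\star)=0$ and $\nabla\phi_j(x_\star)=0$ for all $j$, and that $0\in\partial\omega(x_\star)$. Strong monotonicity of $\partial\omega$ gives
\begin{equation}\label{eq:A1}
\hat a^T(x^+-x_\star)+\beta S\|x^+-x\|^2+\beta(S+1)\|x^+-x_\star\|^2\le\beta S\|x-x_\star\|^2 .
\end{equation}
Put $a=\E\hat a=\sum_j\nabla\phi_j(u_j)$ and $D_j=D_{\phi_j}(y_j,u_j)$. Smoothness at $u_j$ and the inequality $\phi_j(x_\star;u_j)\le0$ give
\[
\phi_j(v_j)\le(1-\tau_j)(\phi_j(y_j)-D_j)+\tau_j\nabla\phi_j(u_j)^T(x^+-x_\star)+\tfrac12L_j\tau_j^2\|x^+-x\|^2 .
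\]
Divide by $\tau_j$ and sum, using $L_j\le\beta s_j^2$ and $(1-\tau_j)/\tau_j\ge s_j$:
\begin{equation}\label{eq:A2}
\sum_j\frac{\phi_j(v_j)-(1-\tau_j)\phi_j(y_j)}{\tau_j}\le a^T(x^+-x_\star)+\frac{\beta S}4\|x^+-x\|^2-\sum_js_jD_j .
\end{equation}
By \eqref{eq:smooth}, $\E\|\hat a-a\|^2\le\sum_j2L_jD_j/p_j\le2\beta S\sum_js_jD_j$. Therefore
\begin{equation}\label{eq:A3}
\E(a-\hat a)^T(x^+-x_\star)=\E(a-\hat a)^T(x^+-x)\le\sum_js_jD_j+\frac{\beta S}2\E\|x^+-x\|^2 .
\end{equation}
Let $Y=\sum_j\phi_j(y_j)\ge0$, and let $Y^+$ be its value after the iteration. Since $p_j\tau_j=1/(2S)$, the left side of \eqref{eq:A2} has expectation $2S\,\E Y^+-(2S-1)Y$. Combining \eqref{eq:A1}--\eqref{eq:A3} gives
\[
\E\big[2SY^++\beta(S+1)\|x^+-x_\star\|^2\big]\le\Big(1-\frac1{2S}\Big)\big[2SY+\beta(S+1)\|x-x_\star\|^2\big].
\]
Initially $Y\le\bar Lr^2/2$. After $t$ iterations we thus have $\E\|x-x_\star\|^2\le e^{-t/(2S)}(1+\bar L/\beta)r^2$. Choose $t$ so that this bound is at most $\beta\eta/(16\bar L^2)$.

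Now take one full proximal gradient step from $x$ with step size $1/\bar L$, and call the result $v$. The objective has a subgradient of norm at most $2\bar L\|x-v\|$ at $v$. Its optimality gap at $v$ is therefore at most $2\bar L^2\|x-v\|^2/\beta$. Return $v$ if this quantity is at most $\eta$, and otherwise restart. The proximal gradient map is nonexpansive and fixes $x_\star$, so $\|x-v\|\le2\|x-x_\star\|$. By Markov's inequality, each trial succeeds with probability at least $1/2$. A trial takes $O(k+t)$ gradient evaluations, and $k\le S$. The claimed bound follows.\qed

\end{document}
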